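# Output-Sensitive Apply for Affine Algebraic Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

We give *Apply* algorithms for affine algebraic decision diagrams (AADDs) whose cost is bounded in terms of the total number $N$ of nodes in the two operands and the result. The guarantee of Sanner and McAllester is relative to the corresponding ADDs, and we show that their algorithm can take $2^{\Omega(N)}$ steps. With exact arithmetic and cache lookups at unit cost, our Monte Carlo algorithm takes $O(N\log N)$ time for sums and differences and $O(N^2)$ time for products and quotients. A deterministic algorithm takes $O(N^3)$ time for these four operations while staying within a constant factor of the basic ADD algorithm. It also computes min and max in $O(RN^3)$ time when one operand takes at most $R$ values. The exponent 2 for products and quotients is optimal under the randomized strong exponential time hypothesis (SETH). Unrestricted min and max require $2^{\Omega(N)}$ time under the exponential time hypothesis (ETH).

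## 1 Introduction

Affine algebraic decision diagrams [1] represent functions $\mathbb{B}^n\to\mathbb{R}$. They extend ADDs [2] by letting subfunctions share a node whenever they differ by a positive affine transform. Computation with them rests on *Apply*, which builds the diagram of $h=op(f,g)$ for $op\in\{\oplus,\ominus,\otimes,\oslash,\min,\max\}$. Sanner and McAllester established two facts about this routine:

1. On every input, its time and space are at most a constant times those of the ADD routine [1, Theorem 5.1].
2. On some inputs, it is exponentially faster than the ADD routine [1, Theorem 5.2].

The first guarantee is weak precisely where AADDs are useful, namely where the ADDs are exponentially large. Nor is this an artifact of the analysis. We exhibit products and quotients whose operands and result all have AADDs of linear size, but on which the routine makes exponentially many calls.

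Since the result can be much larger than the operands [4], the natural goal is a bound in $N=\|f\|+\|g\|+\|h\|$, where $\|\cdot\|$ counts AADD nodes. Table 1 lists the bounds we prove. They divide the six operations into three classes: near-linear, quadratic and exponential.

| Operation | Deterministic | Monte Carlo | Conditional lower bound |
|---|---|---|---|
| $\oplus,\ominus$ | $O(N^3)$ | $O(N\log N)$ | |
| $\otimes$ | $O(N^3)$ | $O(\Vert f\Vert\,\Vert g\Vert+N\log N)$ | $N^{2-o(1)}$ (randomized SETH) |
| $\oslash$ | $O(N^3)$ | $O(N^2)$ | $N^{2-o(1)}$ (randomized SETH) |
| $\min,\max$ | $O(RN^3)$ | | $2^{\Omega(N)}$ for unrestricted $R$ (ETH) |

Table 1: The cost of *Apply*. Upper bounds count exact arithmetic operations and cache lookups, and $R$ is the number of values of one operand.

For the four arithmetic operations, the deterministic algorithm also retains guarantee 1. Apart from a term linear in the operands, it is never more than a constant factor slower than the routine of [1].

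## 2 Affine Algebraic Decision Diagrams

We describe AADDs through the functions that their nodes compute. For a real function $p$ on a finite set, and in particular for a vector, let
$$p^*=\frac{p-\min p}{\max p-\min p},$$
with $p^*=0$ if $p$ is constant. Then $p^*=q^*$ if and only if $p=\alpha+\beta q$ for some $\alpha$ and some $\beta>0$.

Fix the variable order $x_1,\dots,x_n$. A *prefix* $\sigma$ is an assignment to $x_1,\dots,x_j$ for some $0\le j\le n$. The *cofactor* $p_\sigma$ is the corresponding restriction of $p$, still viewed as a function on $\mathbb{B}^n$. Let $top(p)$ be the least index of a variable on which $p$ depends, or $n+1$ if $p$ is constant.

The canonical AADD of $p$ [1] has one node for each distinct function $(p_\sigma)^*$, including the terminal $0$. We identify each node with its function. The *edge* of $p$ is the expression $p=c+bu$ with $c=\min p$, $b=\max p-\min p$ and $u=p^*$. A node $u\neq0$ stores $i=top(u)$ and the edges of $u|_{x_i=0}$ and $u|_{x_i=1}$. We use two constant-time primitives from [1]:

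1. From the edge of $p$ and an index $i\le top(p)$, we obtain the edges of $p|_{x_i=0}$ and $p|_{x_i=1}$.
2. From the edges $e_0,e_1$ of two functions independent of $x_1,\dots,x_i$, $GetNode(i,e_0,e_1)$ returns the edge of $(1-x_i)e_0+x_ie_1$, creating its node if necessary.

Throughout, $f$ and $g$ are given as canonical AADDs under the same order, and $h=op(f,g)$. For $\oslash$ we assume that $g$ has no zeros.

A *state* is a pair $(f_\sigma,g_\sigma)$, held as two edges, and its *result* is $h_\sigma$. The *type* of a pair $(p,q)$ is $(p^*,q^*,op(p,q)^*)$. If $i=\min(top(p),top(q))\le n$, the *children* of $(p,q)$ are its two restrictions by $x_i=0$ and $x_i=1$. Let $T$ be the number of distinct types of states, so that
$$T\le\|f\|\,\|g\|\,\|h\|.$$

**Lemma 2.1.** *The states are exactly $(f,g)$ and its descendants. The type of a pair determines the types of its children.*

*Proof.* Let $\sigma$ have length $j$, and let $i>j$ be the smaller of $top(f_\sigma)$ and $top(g_\sigma)$. Extending $\sigma$ leaves the state unchanged up to length $i-1$, and at length $i$ it produces the children. This gives the first claim. For the second, $i$ is determined by the type, and $(p|_{x_i=a})^*=(p^*|_{x_i=a})^*$ for every $p$. ∎

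In upper bounds we charge unit cost for an exact arithmetic operation, a comparison or a random integer. A cache lookup costs the number of entries in its key. Implementing caches by balanced search trees would add a factor $O(\log N)$ to Theorem 5.1 and would leave Theorem 5.2 unchanged. Lower bounds are for the usual word RAM, with rational weights written in binary. Lemma 5.4 relates the two models.

## 3 Related Work

Affine edge weights also appear in factored edge-valued BDDs [5]. Fargier et al. [4] showed that AADDs cannot in general be combined in time polynomial in the operands. Bryant conjectured that his BDD algorithm [3] is linear in the input and output sizes, and Yoshinaka et al. [6] refuted this with quadratic examples for that algorithm.

The closest earlier result known to us is due to Vinkhuijzen, Coopmans and Laarman [7, Theorem 7]. They convert a matrix product state into a diagram with multiplicative weights in output-polynomial time, recognizing repeated cofactors by inner products. Matrix product states can be added and multiplied efficiently, so this yields output-polynomial sums and products for those diagrams. We therefore do not regard polynomiality alone as the contribution for $\oplus$, $\ominus$ and $\otimes$. Our results differ in two respects: 1) we obtain optimal exponents, and separately a constant-factor guarantee on every input; 2) we treat $\oslash$, min and max, which that route does not cover.

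Several ingredients come from elsewhere. Propagating a small set of points that captures all polynomial relations of bounded degree is the method of Müller-Olm and Seidl [10], building on Karr [9]. Random signatures for decision diagrams are due to Blum, Chandra and Wegman [11], and Shen, Devadas and Ghosh [12] used them to manipulate free Boolean diagrams. Quist, Coopmans and Laarman [8] bound the lengths of edge weights by expressing them through function values, as we do. Our quadratic lower bound adapts the known reduction for intersecting automata ([13], [14, Lemma 6.4]). Our exponential lower bound starts from Subset Product, whose NP-completeness is classical [15].

## 4 Algorithms

The routine of [1] builds its cache key from the weights on the operand edges. Two calls can have different keys even though they have the same operand nodes and the same result node. Both of our algorithms instead compute a short description of the *result* before recursing.

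### 4.1 Apply with witness sets

For the nodes $(u,v)$ of a state, let
$$S(u,v)=\{(u(x),v(x)):x\in\mathbb{B}^n\}\subset\mathbb{R}^2.$$
The *local map* of a state $(c_1+b_1u,\;c_2+b_2v)$ is
$$\varphi(X,Y)=op(c_1+b_1X,\;c_2+b_2Y),$$
so its result is $x\mapsto\varphi(u(x),v(x))$.

We call $W\subseteq S(u,v)$ a *witness set* if, for any local maps $\varphi,\varphi'$ of states with nodes $(u,v)$, any $\alpha$ and any $\beta\ge0$,
$$\varphi=\alpha+\beta\varphi'\text{ on }W\quad\Longrightarrow\quad\varphi=\alpha+\beta\varphi'\text{ on }S(u,v).\tag{1}$$

The set $S(u,v)$ may be exponentially large, but it obeys a simple recursion. We have $S(0,0)=\{(0,0)\}$. Otherwise let $i=\min(top(u),top(v))$, and for $a\in\{0,1\}$ let the edges of $u|_{x_i=a}$ and $v|_{x_i=a}$ be $c_a+b_au_a$ and $c'_a+b'_av_a$. Then
$$S(u,v)=A_0S(u_0,v_0)\cup A_1S(u_1,v_1),\qquad A_a(X,Y)=(c_a+b_aX,\;c'_a+b'_aY).\tag{2}$$
We compute one ordered witness set $W(u,v)$ for each pair by memoized recursion along (2), starting from $W(0,0)=S(0,0)$.

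**Lemma 4.1.** *For $op\in\{\oplus,\ominus,\otimes,\oslash\}$, witness sets of at most six points can be computed in constant time per pair.*

*Proof.* We maintain the invariant that every polynomial of degree at most 2 vanishing on $W(u,v)$ vanishes on $S(u,v)$. Composition with an affine map does not raise degree. Hence, by (2) and induction, the set $U=A_0W(u_0,v_0)\cup A_1W(u_1,v_1)$ has this property, and it has at most twelve points. Choose $W(u,v)\subseteq U$ so that its vectors $(1,X,Y,X^2,XY,Y^2)$ form a basis for the span of those of $U$. This preserves the invariant and leaves at most six points.

For $\oplus$, $\ominus$ and $\otimes$, the difference $\varphi-\alpha-\beta\varphi'$ is a polynomial of degree at most 2, which gives (1). For $\oslash$, it becomes such a polynomial after multiplication by the denominators of $\varphi$ and $\varphi'$. On $S(u,v)$ these denominators are values of $g$ and hence nonzero, so (1) follows again. ∎

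**Lemma 4.2.** *For $op\in\{\min,\max\}$, if $g$ takes at most $R$ values, then witness sets of at most $4R$ points can be computed in time $O(R)$ per pair.*

*Proof.* The set $S(u,v)$ lies on at most $R$ horizontal lines. Let $W(u,v)$ consist of the two leftmost and the two rightmost points on each line. Each coordinate of $A_a$ is strictly increasing, unless that coordinate is identically zero on $S(u_a,v_a)$. Thus $W(u,v)$ is obtained by merging the sorted lists $A_0W(u_0,v_0)$ and $A_1W(u_1,v_1)$ and discarding the inner points on each line.

We verify (1) for max. The case of min follows by negating both $X$ and the function values. On one line, both $\varphi$ and $\psi=\alpha+\beta\varphi'$ have the form $\max(\ell(X),\eta)$, with $\ell$ affine and nondecreasing and $\eta$ constant. Let the points on the line be $X_1<\dots<X_k$, where we may assume $k>4$. The two functions agree at $X_1$, $X_{k-1}$ and $X_k$.

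If $\varphi(X_1)=\varphi(X_{k-1})$, then monotonicity makes both functions constant on $[X_1,X_{k-1}]$, so they agree at all $k$ points. Otherwise each function exceeds its own $\eta$ at $X_{k-1}$ and $X_k$. Their affine parts then agree at two points and so are the same function $\ell$. For $X\ge X_1$ we obtain
$$\varphi(X)=\max(\ell(X),\varphi(X_1))=\max(\ell(X),\psi(X_1))=\psi(X).\qquad∎$$

> **Algorithm 1:** $WitnessApply(p,q)$, for a state with nodes $(u,v)$ and local map $\varphi$
>
> 1. Let $z$ be the vector of values of $\varphi$ on $W(u,v)$. Set $\mu:=\min z$ and $\nu:=\max z-\mu$.
> 2. If $\nu=0$, return the constant $\mu$.
> 3. If the key $(u,v,z^*)$ is not in the cache, *expand* the call:
>    - set $i:=\min(top(u),top(v))$;
>    - set $e_a:=WitnessApply(p|_{x_i=a},\,q|_{x_i=a})$ for $a=0,1$;
>    - store the edge $(GetNode(i,e_0,e_1)-\mu)/\nu$ under the key.
> 4. Return $\mu+\nu e$, where $e$ is the edge stored under the key.

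### 4.2 Apply with signatures

Algorithm 1 may rebuild a node of $h$ once for every pair of operand nodes that produces it. Our second algorithm builds each node only once. We first discard unused variables and renumber the rest, so that $n\le\|f\|+\|g\|$.

**Signatures**

Let $\hat p$ be the multilinear polynomial that agrees with $p$ on $\mathbb{B}^n$. Draw $\rho^1,\rho^2,\rho^3$ independently and uniformly from $\{1,\dots,K\}^n$, and put
$$sig(p)=(\hat p(\rho^1),\hat p(\rho^2),\hat p(\rho^3)).$$
This map is linear, and $sig(1)=\mathbf 1=(1,1,1)$. Writing $\rho_i=(\rho^1_i,\rho^2_i,\rho^3_i)$ and multiplying coordinatewise, we have
$$sig(p)=(\mathbf 1-\rho_i)\,sig(p|_{x_i=0})+\rho_i\,sig(p|_{x_i=1}).\tag{3}$$

Equation (3) gives the signature of a node in constant time from those of its children. It also gives $sig(uv)$ for pairs of nodes, in constant time per pair by memoized recursion. Indeed, in the notation of (2), $(uv)|_{x_i=a}$ is a known linear combination of $1$, $u_a$, $v_a$ and $u_av_a$.

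We tabulate the signatures of all nodes of $f$ and $g$. For $\otimes$ and $\oslash$ we also tabulate $sig(uv)$ for all nodes $u$ of $f$ and $v$ of $g$. The signature of any product $f_\sigma g_\tau$ is then available in constant time from the two edges.

For prefixes $\sigma,\tau$ let $V_{\sigma\tau}=\mathrm{span}(1,h_\sigma,h_\tau)$. Call the random choice *faithful* if, for all $\sigma$ and $\tau$, the map $sig$ is injective on each of the spaces $V_{\sigma\tau}$, $g_\sigma V_{\sigma\tau}$ and $g_\sigma g_\tau V_{\sigma\tau}$.

**Lemma 4.3.** *If $K\ge 9n4^{n+1}/\delta$, the choice is faithful with probability at least $1-\delta$.*

*Proof.* Take a basis $p_1,\dots,p_k$ of one of these spaces, so $k\le3$. By linear independence, there are $k$ Boolean points at which the matrix of values of these functions is nonsingular. Hence $\det(\hat p_j(\rho^l))_{j,l\le k}$ is a nonzero polynomial of degree at most $3n$ in the random coordinates. By the Schwartz–Zippel lemma [16], it vanishes with probability at most $3n/K$. When it does not vanish, $sig$ is injective on the space. There are fewer than $3\cdot4^{n+1}$ spaces, and a union bound finishes the proof. ∎

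For the rest of this subsection we assume a faithful choice. Let $(p,q)=(f_\sigma,g_\sigma)$ be a state with result $r$.

**Recognizing a finished result**

We maintain a set of *finished* nonterminal nodes of $h$, together with their signatures. The routine $Find(p,q)$ returns the edge of $r$ if $r^*$ is terminal or finished, and fails otherwise. Every node $w$ of $h$ equals $(h_\tau)^*$ for some $\tau$, so $r-c-bw\in V_{\sigma\tau}$ for all $c$ and $b$.

For $\oplus$, $\ominus$ and $\otimes$, we compute $z=sig(r)$ in constant time. By faithfulness,
$$r=c+bw\iff z=c\mathbf 1+b\,sig(w).$$
In particular, $r$ is constant exactly when $z$ is. Otherwise we look up $z^*$ in a search tree that holds each finished $w$ under the key $sig(w)^*$, and on a hit we solve for $c$ and $b$. This takes $O(\log N)$ time.

For $\oslash$ we do not have $sig(r)$. However, $p-cq-bqw=q(r-c-bw)$ lies in $g_\sigma V_{\sigma\tau}$, and $q$ has no zeros. Therefore
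$$r=c+bw\iff sig(p)=c\,sig(q)+b\,sig(qw).$$
We first test for a solution with $b=0$. We then test each finished $w$ for a solution with $b>0$. Whenever a node $w$ is finished, we tabulate $sig(vw)$ for all nodes $v$ of $g$, in time $O(\|g\|)$. Each test then takes constant time, so $Find$ takes $O(\|h\|)$ time.

**Skipping irrelevant variables**

The operands may depend on many variables that cancel in $r$. Write $p^{[j]}$ for $p$ with all variables of index at most $j$ set to 0. For nonconstant $r$, the routine $Advance(p,q)$ returns $j=top(r)-1$ and the pair $(p^{[j]},q^{[j]})$.

**Lemma 4.4.** *After $O(N\log N)$ further preprocessing, $Advance$ takes $O(\log N)$ time.*

*Proof.* For every $j$, the pair $(p^{[j]},q^{[j]})$ is a state $(f_\tau,g_\tau)$, where $\tau$ extends $\sigma$ by zeros if necessary. Its result is $r^{[j]}$, and $r=r^{[j]}$ holds exactly when $j<top(r)$.

Given the edges of both states, we can test this equality in constant time. For $\oplus$, $\ominus$ and $\otimes$ we compare the signatures of the two results. For $\oslash$ we compare $sig(pq^{[j]})$ with $sig(p^{[j]}q)$. This is valid because the two products differ by $qq^{[j]}(r-r^{[j]})\in g_\sigma g_\tau V_{\sigma\tau}$.

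It remains to support binary search on $j$. Let $D=\lceil\log_2(n+1)\rceil$. For each nonterminal operand node $u$ and each $0\le k<D$, let $m_k(u)$ be the least multiple of $2^k$ that is at least $top(u)$. We store the edge $J_k(u)$ of $u^{[m_k(u)]}$. To compute it, let $c+bu_0$ be the low edge of $u$. If $u_0=0$ or $top(u_0)>m_k(u)$, then $J_k(u)=c+bu_0$. Otherwise $m_k(u_0)=m_k(u)$, and $J_k(u)=c+bJ_k(u_0)$. Each entry thus costs constant time.

Start with $j=0$ and take $k=D-1,\dots,0$. Before step $k$ we hold the edges of $p^{[j]}$ and $q^{[j]}$, the number $j$ is a multiple of $2^{k+1}$, and $j<top(r)\le j+2^{k+1}$. Let $u$ be the node of one of these edges. If $u=0$ or $top(u)>j+2^k$, then passing to $j+2^k$ leaves that edge unchanged. Otherwise $m_k(u)=j+2^k$, and we substitute $J_k(u)$ for $u$. We move to $j+2^k$ if $r=r^{[j+2^k]}$ and stay at $j$ otherwise. The invariant is preserved, and at the end $top(r)=j+1$. ∎

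> **Algorithm 2:** $SignatureApply(p,q)$
>
> 1. If $Find(p,q)$ succeeds, return its edge.
> 2. Set $(j,p,q):=Advance(p,q)$.
> 3. Set $e_a:=SignatureApply(p|_{x_{j+1}=a},\,q|_{x_{j+1}=a})$ for $a=0,1$.
> 4. Set $e:=GetNode(j+1,e_0,e_1)$. Mark the node of $e$ as finished and update the tables.
> 5. Return $e$.

### 4.3 Other Operations

- **Marginalization.** Both restrictions of $f$ by a variable can be computed in linear time [1]. Summing out that variable therefore costs one further $\oplus$.
- **Sums of ordinary ADDs.** The *Reduce* routine of [1] turns an ADD into an AADD that is no larger. A traversal that merges equal edges converts back. The $O(N\log N)$ bound below thus also holds for adding ADDs, with $N$ counting ADD nodes.
- **Combining guarantees.** Either algorithm can be run in lockstep with the routine of [1]. This retains the guarantee of [1] for all six operations.

## 5 Theoretical Results

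We first prove the two upper bounds and compare them with the earlier routines. We then turn to lower bounds. By *ADD Apply* we mean the basic memoized recursion on pairs of ADD nodes [2, 3], which stops when both nodes are terminal.

**Theorem 5.1.** *Algorithm 1 computes the AADD of $h$ deterministically.*

*(a) For $\oplus,\ominus,\otimes,\oslash$ it uses $O(T)$ time and space, where $T\le\|f\|\|g\|\|h\|$. Moreover, $T$ is at most the number of calls made by ADD Apply, and $T=O(C+\|f\|+\|g\|)$, where $C$ is the number of calls made by the routine of [1].*

*(b) For min and max it uses $O(RT)$ time and space if $g$ takes at most $R$ values.*

*Proof.* Step 2 is correct by (1) with $\beta=0$. By induction, an expanded call with result $r$ stores the edge of $(r-\mu)/\nu$. If another call, with data $r',\mu',\nu'$, has the same key, then (1) gives $(r'-\mu')/\nu'=(r-\mu)/\nu$. So step 4 is correct.

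Two states of the same type have results related by a positive affine map, and hence have the same key. The index $i$ increases along the recursion, so a key cannot recur while its expansion is in progress. Each type is therefore expanded at most once, and there are at most $2T+1$ calls. By Lemma 2.1, witness sets are needed for at most $T$ pairs. Lemmas 4.1 and 4.2 now give the time and space bounds.

The nodes of an ADD are the distinct cofactors of its function. By Lemma 2.1, ADD Apply is therefore called on every state, and makes at least $T$ calls.

For the last comparison, call a type *simple* if its operand nodes are $(u,0)$, $(0,u)$ or $(u,u)$ and its result is an affine function of $u$. Its result node is then $0$, $u$ or $1-u$. There are $O(\|f\|+\|g\|)$ simple types, and their children are simple.

For the arithmetic operations, the rules of [1, Table 1] have three properties: the shortcuts apply only to simple types, the rescaling of operands preserves the type, and a cache hit occurs only after a call of the same type has been expanded. Consider the types of the $C$ calls together with the simple types. This set contains the type of $(f,g)$ and is closed under taking children. By Lemma 2.1 it contains all $T$ types. ∎

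**Theorem 5.2.** *Let $\delta>0$ and choose $K$ as in Lemma 4.3. With probability at least $1-\delta$, Algorithm 2 computes the AADD of $h$ within the following time and space:*

- *$O(N\log N)$ for $\oplus$ and $\ominus$;*
- *$O(\|f\|\|g\|+N\log N)$ for $\otimes$;*
- *$O(N^2)$ for $\oslash$.*

*Proof.* Assume the choice is faithful, so that $Find$ and $Advance$ are correct. Step 2 preserves the result $r$, and the calls in step 3 are on states whose results are the two restrictions of $r$ by its top variable. Correctness follows by induction.

A call that passes step 1 has an unfinished result node $r^*$. Every node finished during its recursion has a larger top index, so step 4 finishes $r^*$ for the first time. Hence at most $\|h\|$ calls pass step 1, and there are at most $2\|h\|+1$ calls in all.

Preprocessing takes $O(N\log N)$ time, plus $O(\|f\|\|g\|)$ for $\otimes$ and $\oslash$. Excluding its recursive calls, a call costs $O(\log N)$ for $\oplus$, $\ominus$ and $\otimes$. For $\oslash$ it costs $O(\|g\|+\|h\|+\log N)$. ∎

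**Theorem 5.3.** *(a) For each of $\otimes,\oslash,\min,\max$ there are inputs with $N=O(n)$ on which Algorithm 1 takes $O(n)$ time, while ADD Apply and the routine of [1] each make at least $2^{n-2}$ calls.*

*(b) For $\oplus$ there are inputs on which both of these routines make $\Omega(N^2/\log^2N)$ calls.*

*Proof.* (a) Let $y=x_n$ and $P=\prod_{i<n}\pi_i^{x_i}$, where $\pi_i$ is the $i$th prime. With $g=1+(1-y)P$ we have
$$(1+yP)\otimes g=1+P,\qquad(1+P)\oslash g=1+yP.$$
For min and max we take instead $g=2^ny$ and $f=g+\sum_{i<n}2^{i-1}x_i$. The results are $g$ and $f$ respectively, and $R=2$.

In each of the four cases, all prefixes of a given length have the same type. Thus $T\le n+1$ and $N\le3(n+1)$, and Theorem 5.1 gives linear time.

Now consider the routine of [1] on nonconstant operands $c_1+b_1u$ and $c_2+b_2v$. Its key contains $u$, $v$ and the ratio $c_2/b_2$ for $\otimes$ and $\oslash$, or $(c_2-c_1)/b_1$ for min and max. These ratios are unaffected by the rescaling done in earlier calls. For a prefix $\sigma$ of length $j\le n-2$ they equal, respectively,
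$$\prod_{i\le j}\pi_i^{-\sigma_i}\qquad\text{and}\qquad-\sum_{i\le j}2^{i-1}\sigma_i,$$
up to a positive factor depending only on $j$. Since $top(u)=j+1$, all these prefixes have distinct keys.

No shortcut applies to them. Both operands are nonconstant, and for min and max we have $u\ne v$ and operand ranges that overlap in more than one point. All these prefixes are therefore expanded. Their states are distinct, so ADD Apply visits them all as well.

(b) Let $m$ be a power of two. Let $s,t\in\{0,\dots,m-1\}$ be encoded in binary by two blocks of variables, followed by variables $y_1,y_2$. Put $f=sy_1+y_2$ and $g=ty_1+y_2$. At each of the $O(\log m)$ levels, the functions $f$, $g$ and $f+g$ have $O(m)$ cofactors, so $N=O(m\log m)$. The $m^2$ choices of $(s,t)$ give distinct pairs of operand nodes, so $T\ge m^2$. The claim follows from Theorem 5.1(a). ∎

The next lemma shows that our algorithms do not rely on very long numbers.

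**Lemma 5.4.** *Suppose the weights are rational, and the AADDs of $f$, $g$ and $h$ have total bit length $\Lambda$. Algorithm 1 uses numbers of $O(\Lambda)$ bits. Under a faithful choice, Algorithm 2 uses numbers of $O(\Lambda+n\log K)$ bits. If $f$, $g$ and $h$ take $L$-bit integer values, then $\Lambda$ can be replaced by $L$.*

*Proof.* Every weight, witness coordinate and key entry is a rational expression of bounded size in values of $f$, $g$ and $h$ and in tabulated signatures. The same holds for intermediate numbers, if we also allow the random coordinates.

Let $\Delta$ be the product of the denominators of all weights in the three diagrams. A value of a diagram or node is a sum of products of distinct weights along one path. It is therefore a multiple of $1/\Delta$ with $O(\Lambda)$ bits. Each coordinate of a tabulated signature is an integer combination of the values of a node or of a product of two nodes, with coefficients of total magnitude at most $(2K)^n$. It is thus a multiple of $\Delta^{-2}$ of magnitude at most $(2K)^n$.

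In the integer case, each node is an integer-valued function divided by a single $O(L)$-bit integer, and the same argument applies. ∎

For the quadratic lower bound we use the Orthogonal Vectors problem: given sets $A,B\subseteq\{0,1\}^d$ of size $m$, decide whether some vector of $A$ is orthogonal to some vector of $B$. For $d=\lceil\log_2^2m\rceil$, SETH for randomized algorithms implies that no bounded-error algorithm solves it in time $O(m^{2-\varepsilon})$, for any $\varepsilon>0$ [17].

**Theorem 5.5.** *Assume SETH for randomized algorithms, and let $\varepsilon>0$. Neither $\otimes$ nor $\oslash$ has an algorithm that, with probability at least $2/3$, returns the AADD of $h$ within $O(N^{2-\varepsilon})$ steps. This holds even if $f$, $g$ and $h$ take values in $\{0,1,2\}$ and $n=O(\log^2N)$.*

*Proof.* Use three consecutive blocks of variables, encoding indices $s$ and $t$ in binary and a vector $z\in\{0,1\}^d$. Define
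$$\chi_A(s,t,z)=[z=A_s],\qquad\chi_B(s,t,z)=[z\cdot B_t=0],$$
where $\chi_A=0$ if $s$ is out of range and $\chi_B=0$ if $t$ is. Each function is computed by a decision tree on its own index, followed by a chain of at most $d$ tests at each leaf. Their AADDs thus have $O(md)$ nodes and can be built in time $m\log^{O(1)}m$. Also $\|\chi_A\|\ge m$, so $n=O(\log^2N)$.

There is no orthogonal pair if and only if $\chi_A\otimes\chi_B=0$. This is in turn equivalent to $2\chi_A\oslash(1+\chi_B)=2\chi_A$. When there is no orthogonal pair, $N=O(md)$ for either operation.

Run the supposed algorithm for its time bound at this value of $N$. Report "no pair" exactly when it returns the stated result in time. This solves Orthogonal Vectors with bounded error in time $(m+m^{2-\varepsilon})\log^{O(1)}m$, a contradiction. ∎

On this class of inputs, Lemma 5.4 shows that for constant $\delta$ Algorithm 2 needs only numbers of $\log^{O(1)}N$ bits. The upper and lower exponents therefore match in the same machine model.

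**Theorem 5.6.** *Deciding whether $f\ge g$ everywhere is coNP-complete, even for positive functions whose AADDs have one node per variable. Unless P = NP, neither min nor max can be computed in time polynomial in the total bit length $\Lambda$ of the operands and result. Under ETH, there is an $\varepsilon>0$ such that neither can be computed in time $2^{\varepsilon N}\Lambda^{O(1)}$.*

*Proof.* Membership in coNP is immediate. For hardness, take a 3-CNF formula with $m$ clauses, and hence at most $3m$ variables. Using the smallest primes, assign a distinct prime $\pi_i$ to each variable and $\kappa_j$ to each clause. Form a list of integers $a_1,\dots,a_n$ as follows:

- for each of the two literals of variable $i$, include $\pi_i$ times the product of the $\kappa_j$ over the clauses containing that literal;
- for each clause $j$, include two copies of $\kappa_j$.

Then $n\le8m$. Put
$$Q=\prod_i\pi_i\prod_j\kappa_j^3,\qquad P(x)=\prod_{l\le n}a_l^{x_l}.$$
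A solution of $P(x)=Q$ selects exactly one literal of each variable and at least one literal of each clause. Conversely, a satisfying assignment extends to a solution by using the copies of the $\kappa_j$. So $P$ takes the value $Q$ exactly when the formula is satisfiable.

Define the positive functions
$$f=Q^2+P,\qquad g=Q^2+2Q+\frac1{Q+1}-\frac{Q^2}{P}.$$
Their cofactors at level $j$ are positive affine images of $\prod_{l>j}a_l^{x_l}$ and of $-\prod_{l>j}a_l^{-x_l}$ respectively. Each AADD is thus a chain of $n+1$ nodes, and it can be built bottom-up in polynomial time. Furthermore,
$$f-g=\frac{(P-Q)^2}{P}-\frac1{Q+1}.$$
This is negative when $P=Q$. The first term decreases in $P$ on $(0,Q]$ and increases on $[Q,\infty)$. For a positive integer $P\ne Q$ it is therefore at least $\min\left(\frac1{Q-1},\frac1{Q+1}\right)=\frac1{Q+1}$. Hence $f\ge g$ everywhere exactly when the formula is unsatisfiable.

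In that case, and only in that case, $\max(f,g)=f$ and $\min(f,g)=g$. We then have $N=3(n+1)=O(m)$ and $\Lambda=m^{O(1)}$. To decide the formula, run the supposed algorithm for its time bound at these sizes, and check whether it has returned the appropriate operand.

A polynomial bound would give P = NP. Under ETH there is a $\gamma>0$ such that 3-SAT with $m$ clauses cannot be solved in time $O(2^{\gamma m})$ [18], and this gives the last claim. ∎

At most $N$ variables are relevant, so enumeration computes min and max in $2^{O(N)}$ arithmetic operations. The ETH bound is thus tight up to the constant in the exponent.

## 6 Consequences for Inference

### 6.1 Bayes nets

Variable elimination is a sequence of binary products, restrictions and sums.

**Corollary 6.1.** *Suppose a run of variable elimination performs $k$ such operations, and every function that it reads or forms has an AADD of at most $M$ nodes. Then the run takes $O(kM^3)$ time with Algorithm 1. With Algorithm 2 it is correct and takes $O(kM^2)$ time, with probability at least $1-\delta$.*

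*Proof.* Restrictions take linear time. Apply Theorem 5.1, or Theorem 5.2 with error $\delta/k$, to each remaining operation. ∎

The routine of [1] admits no polynomial bound in $k$ and $M$. After scaling into $[0,1]$, the two factors multiplied in Theorem 5.3(a) are the likelihoods of two observed variables with common parents, and their product alone takes exponential time.

### 6.2 Markov decision processes

The value of each action in a step of value iteration is computed by sums, products and restrictions, so the same bounds apply to it. Maximization over actions is the obstacle.

To see this, scale $f$ and $g$ from Theorem 5.6 into $[0,1]$ by a common factor. Let them be the probabilities that a given next-state variable is true under two actions. With zero reward, and with the indicator of that variable as the current value function, the updated value function is a positive multiple of $\max(f,g)$. Unless P = NP, even one exact backup therefore cannot be computed in time polynomial in its input and output.

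## 7 Concluding Remarks

We have bounded the cost of *Apply* by the sizes of the AADDs that it reads and writes. With randomization and unit-cost exact arithmetic, sums and differences take near-linear time, and products and quotients take quadratic time, which is optimal under randomized SETH. Min and max require exponential time under ETH, but are tractable when one operand takes few values.

All of these results concern exact arithmetic. We have not implemented the algorithms, and we make no claim about their behavior under floating-point rounding. We also leave open whether the near-linear and quadratic bounds can be attained deterministically.
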